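\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\LG}{\mathcal L_{\overline G}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{H\arabic{assumption}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{\textbf{Learning a L\'evy density at polynomial rates\\ via a singular drift}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the known drift of a jump diffusion can make its L\'evy density easier to learn. Without a drift, Brownian smoothing limits estimation from a fixed-time snapshot to logarithmic rates. We show that one discontinuity in the drift removes this barrier. For drifts such as dry friction, the map from the L\'evy exponent to a single snapshot is globally bi-Lipschitz with a shift of four derivatives, and the minimax rate for an $s$-smooth L\'evy density from $n$ samples is $n^{-s/(2s+9)}$. More generally, a drift whose Fourier transform has order $|\xi|^{-\gamma}$ gives the rate $n^{-s/(2s+2\gamma+7)}$. Smooth drifts give no polynomial rate, and the supremum of the exponents over bounded drifts with a localized rough part is $s/(2s+8)$. The same index $\gamma$ determines the spectrum of the normal operator in adaptive RKHS regression and identifies the adaptive RKHS as a weighted Sobolev space.
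\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}
We study the recovery of the L\'evy measure $\nu(dy)=\phi(|y|)\,dy$ of the noise $L_t$ in
\begin{equation}\label{eq:sde}
dX_t=b(X_t)\,dt+dB_t+dL_t,\qquad X_0\sim N(0,1).
\end{equation}
The drift $b$ is known, $B_t$ is a Brownian motion, and $L_t$ is a symmetric pure-jump L\'evy process with jumps bounded by $R$. The three sources of randomness are independent. The data are either the density $p_T$ of $X_T$ at one fixed time $T>0$, or an ensemble of $n$ independent copies of $X_T$.

When $b=0$, the ensemble has the law of $n$ low-frequency increments of a L\'evy process with a Gaussian part. This problem is severely ill-posed. Neumann and Rei\ss\ \cite{NR} proved that the optimal rates for the L\'evy measure are logarithmic, and Gugushvili \cite{Gu} found the mean integrated squared error $(\log n)^{-s}$ for $s$-smooth L\'evy densities. The rates can change when the process is observed through a random clock \cite{Be}. Here the observation time is deterministic.

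A known nonlinear drift enters in the work of Yang, Lu, Gao, Wei and Duan \cite{YLGWD}. They subtract the drift and diffusion terms from the Fokker--Planck equation
\begin{equation}\label{eq:fpe}
\partial_tp=-\partial_x(bp)+\tfrac12\partial_x^2p+\int_0^R\phi(y)\,Q[p](x,y)\,dy,
\end{equation}
where $Q[p](x,y)=p(x+y)+p(x-y)-2p(x)$, and estimate $\phi$ by regression in the data-adaptive reproducing kernel Hilbert space (RKHS) of \cite{LLA}. Their analysis, like the minimax theory in \cite{ZWL}, takes the spectral decay of the normal operator $\LG$ as a hypothesis. Wang, Lu and Yu \cite{WLY} have since shown that rough inputs can improve kernel recovery. They compute the spectrum when the inputs are prescribed random Fourier series, and note that their formula covers neither the second difference $Q$ nor localized singularities. In \eqref{eq:fpe}, moreover, the input cannot be prescribed. It is produced by a parabolic equation and depends on the unknown.

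This leads to our question: \emph{can the drift, which the regression subtracts, change how ill-posed the problem is?}

We show that it can, and determine by how much. A formal computation for the dry friction $b=-\beta\operatorname{sgn}x$ of \cite{dG} shows the mechanism. The discontinuity keeps a corner in $p_t$ at every positive time, so $\partial_x^2p_t$ contains the atom $-4\beta p_t(0)\delta_0$. Differentiate \eqref{eq:fpe} twice. The jump term convolves this atom with $\phi$, and away from the origin
\[
\partial_x^4p_t(x)=8\beta\,p_t(0)\,\phi(|x|)+\text{smoother terms}.
\]
Thus the fourth derivative of a snapshot contains an unblurred copy of the L\'evy density.

Our contributions are as follows. They are stated in terms of an index $\gamma$ of the drift, which equals $k+1$ for a jump in the $k$-th derivative.
\begin{itemize}
\item We prove a global two-sided Lipschitz estimate of order $\gamma+3$ for the nonlinear map $\nu\mapsto p_T$ (Theorem \ref{thm:stab}). It holds for every $T>0$, allows infinite activity, and uses no time derivative of the data.
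\item We find the minimax rate $n^{-s/(2s+2\gamma+7)}$, with no logarithmic gap, and a lower bound for drifts of any given Sobolev regularity (Theorem \ref{thm:rate}). To our knowledge, no polynomial rate was previously known for this experiment over Sobolev classes.
\item We show that the eigenvalues of $\LG$ have exact order $j^{-2(\gamma+1)}$, identify the adaptive RKHS, and determine which spectral exponents can occur (Theorem \ref{thm:spec}).
\end{itemize}

Several ideas are borrowed. Combining a high-frequency estimate with uniqueness is the usual Fredholm scheme for parabolic problems with final data \cite{Is}. That a support constraint compensates for zeros of a convolution symbol is known in deconvolution \cite{DM}; see also \cite{BG}. Our condition on the drift is a quantitative relative of Ehrenpreis' slow decrease \cite{Eh}. Passing from a forward rate to a parameter rate through stability and interpolation is standard \cite{NGW}. What is new is that the equation maintains the required roughness by itself, uniformly in the unknown, and that this controls the full nonlinear problem.

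Section \ref{sec:index} defines the index. Section \ref{sec:main} treats stability and minimax rates, and Section \ref{sec:rkhs} treats the adaptive RKHS. Section \ref{sec:ex} gives examples and Section \ref{sec:concl} concludes. The lemmas are proved in Appendix \ref{app}.

\paragraph{Preliminaries and notations.}
We write $\hat f(\zeta)=\int e^{i\zeta x}f(x)\,dx$ and $\jp\xi=(1+|\xi|^2)^{1/2}$, and $\|\cdot\|_a$ is the norm of $H^a(\R)$. Fix $T,R,\Lambda>0$. Let $\mathcal V$ be the set of symmetric L\'evy measures on $[-R,R]$ with $\int y^2\nu(dy)\le\Lambda$. For $\nu\in\mathcal V$ put
\[
\Psi(\zeta)=\tfrac12\zeta^2+\int(1-\cos\zeta y)\,\nu(dy),\qquad \kappa(\theta)=-\Psi(-i\theta).
\]
For real $\xi$ and $\theta$,
\begin{equation}\label{eq:symbol}
\tfrac12\xi^2\le\Psi(\xi)\le C\xi^2,\qquad
\operatorname{Re}\Psi(\xi-i\theta)\ge\tfrac12\xi^2-\kappa(\theta),\qquad
0\le\kappa(\theta)\le Ce^{R|\theta|}.
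\end{equation}
Positive constants $c,C$ may depend on $b$ and on fixed parameters, but not on $\nu\in\mathcal V$, $\theta$ or $n$. The symbol $M_\theta$ denotes any bound of the form $\exp(Ce^{R|\theta|})$. A set $E\subset\R$ is \emph{thick} if, for some $\ell,c>0$, it meets every interval of length $\ell$ in measure at least $c$.

We use four standard results.
\begin{itemize}
\item[(S1)] If $0\le r\le a$ and $a>1/2$, then $\|fg\|_r\le C\|f\|_r\|g\|_a$. For smooth $F$ with $F(0)=0$, the map $g\mapsto F(g)$ preserves bounded sets of $H^a$ \cite{RS}.
\item[(S2)] For a bounded interval $I$ and $a>0$, the singular values and entropy numbers of the embedding $H^a(I)\to L^2(I)$, and of its adjoint, have exact order $j^{-a}$ \cite{ET}.
\item[(S3)] At a fixed time $t>0$, Brownian motion with a bounded measurable time-dependent drift has transition density at least $ce^{-C(x-x_0)^2}$. The constants depend only on $t$ and the bound on the drift \cite{Ar}.
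\item[(S4)] (Logvinenko--Sereda; see \cite{Ko}.) If $E$ is thick and $f\in L^2$ is supported in a fixed bounded interval, then $\|f\|_0^2\le C\int_E|\hat f|^2$. The constant depends only on the interval and the thickness parameters.
\end{itemize}

\section{The drift index and the snapshots}\label{sec:index}
\subsection{Assumptions on the drift}
The first assumption is in force throughout the paper.
\begin{assumption}[Localized rough part]\label{H1}
$b=b_0+b_1$, where $b_0$ is smooth and bounded together with all its derivatives, and $b_1$ is a bounded Borel function supported in $[-A,A]$.
\end{assumption}
By Girsanov's theorem, \eqref{eq:sde} then has a weak solution that is unique in law.
\begin{assumption}[Index $\gamma>1/2$]\label{H2}
We have $|\hat b_1(\xi)|\le C\jp\xi^{-\gamma}$ on $\R$, and for some $\ell>0$ every interval of length $\ell$ contains a point where $|\hat b_1(\xi)|\ge c\jp\xi^{-\gamma}$.
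\end{assumption}
Since $\ell$ can be enlarged, only large frequencies matter, so the index does not depend on the decomposition of $b$. Zeros of $\hat b_1$ are allowed; they occur when several singularities interfere. The last assumption is needed only to control low frequencies.
\begin{assumption}[Constant tail]\label{H3}
$b$ equals a constant $b_+$ on $(A,\infty)$.
\end{assumption}

\subsection{How the snapshots inherit the index}
The drift and the jumps are bounded, so $\sup_{t\le T}|X_t|$ has all exponential moments. It\^o's formula gives, for complex $\zeta$,
\begin{equation}\label{eq:duh}
\partial_t\hat p_t=-\Psi\hat p_t+i\zeta\,\widehat{bp_t},\qquad
\hat p_t=e^{-t\Psi}\hat p_0+i\zeta\int_0^te^{-\sigma\Psi}\,\widehat{bp_{t-\sigma}}\,d\sigma .
\end{equation}
Set $P_\theta(\xi)=\sup_{t\le T}|\hat p_t(\xi-i\theta)|$.

\begin{lemma}[Regularity]\label{lem:reg}
Let $b_1\in H^r$ with $r\ge0$, let $r+\frac12<a<r+1$, and put $\alpha=(a-r+1)/2<1$. Then $q_t=e^{\theta x}p_t$ is absolutely continuous from $[0,T]$ to $H^a$, and
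\begin{equation}\label{eq:reg}
\|q_t\|_a\le M_\theta,\qquad \|\partial_tq_t\|_a\le M_\theta t^{-\alpha},\qquad
\int\jp\xi^{2r+2}P_\theta(\xi)^2\,d\xi\le M_\theta .
\end{equation}
For each fixed $t\in(0,T]$,
\begin{equation}\label{eq:pos}
p_t(x)\ge c\,\E\, e^{-C(x-L_t)^2}\ge c\,e^{-C(x^2+T\Lambda)}.
\end{equation}
\end{lemma}
The case $r=0$ always applies, so the densities are continuous and uniformly bounded. Their positivity prevents the singularities of $b$ from being lost in the product $bp_t$.

\begin{lemma}[Transfer of the index]\label{lem:transfer}
Under \ref{H2}, $P_\theta(\xi)\le M_\theta\jp\xi^{-\gamma-1}$. Fix $t\in(0,T]$ and let $w_t=b_1p_t$. For real $\xi$ and $0\le\sigma\le t$,
\begin{equation}\label{eq:freeze}
|\hat w_t(\xi)|\le C\jp\xi^{-\gamma},\qquad
|\widehat{bp_{t-\sigma}}(\xi)-\hat w_t(\xi)|\le C\jp\xi^{-\gamma}\bigl(\sigma+\jp\xi^{-1/4}\bigr).
\end{equation}
Moreover, $E_t=\{\xi:|\hat w_t(\xi)|\ge c\jp\xi^{-\gamma}\}$ is thick, with parameters independent of $\nu\in\mathcal V$.
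\end{lemma}
Because the jumps are bounded, a thick set of frequencies is enough.
\begin{lemma}[Thick sets]\label{lem:LS}
If $E$ is thick and $a>1$, then every $\mu\in H^{-a}$ supported in $[-R,R]$ satisfies
\[
\|\mu\|_{-a}^2\le C\int_E|\hat\mu(\xi)|^2\jp\xi^{-2a}\,d\xi ,
\]
where $C$ depends only on $a$, $R$ and the thickness parameters.
\end{lemma}

\section{Stability and minimax rates from one snapshot}\label{sec:main}
\subsection{Main results}
Given $\nu,\tilde\nu\in\mathcal V$, we mark the objects belonging to $\tilde\nu$ with a tilde. The difference of the two jump operators is convolution with the distribution $\mu$ defined by
\begin{equation}\label{eq:mu}
\langle\mu,f\rangle=\int_{(0,R]}Q[f](0,y)\,(\nu-\tilde\nu)(dy),\qquad \hat\mu=\tilde\Psi-\Psi .
\end{equation}
It is supported in $[-R,R]$ and lies in $H^{-a}$ for $a>5/2$. We write $\mu_\psi$ for the distribution obtained with $\psi(y)\,dy$ in place of $\nu-\tilde\nu$. Under \ref{H2} we set
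\[
m=\gamma+3 .
\]

\begin{theorem}[Global stability]\label{thm:stab}
Under \ref{H1}--\ref{H3}, for all $\nu,\tilde\nu\in\mathcal V$,
\[
c\,\|\mu\|_{-m}\le\|p_T-\tilde p_T\|_{L^2(\R)}\le C\,\|\mu\|_{-m}.
\]
\end{theorem}

For $s\ge1/2$ and $D>0$, let $\mathcal F_s=\{\phi\ge0:\|\phi\|_{H^s(0,R)}\le D\}$. We take $\Lambda$ so large that the measures $\phi(|y|)\,dy$ belong to $\mathcal V$. No boundary condition is imposed, so for large $D$ the class contains the truncated densities $e^{-y^2}$ and $e^{-2|y|}$ of \cite{YLGWD}. The minimax risk is
\[
\mathcal R_n(b)=\inf_{\phi_n}\ \sup_{\phi\in\mathcal F_s}\bigl(\E_\phi\|\phi_n-\phi\|_{L^2(0,R)}^2\bigr)^{1/2},
\]
where $\phi_n$ ranges over estimators based on $n$ independent copies of $X_T$.

\begin{theorem}[Minimax rates]\label{thm:rate}
Assume \ref{H1}.
\begin{itemize}
\item[(a)] Under \ref{H2} and \ref{H3},
\[
\mathcal R_n(b)\asymp n^{-\frac{s}{2s+2\gamma+7}} .
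\]
The lower bound does not require \ref{H3}.
\item[(b)] If $b_1\in H^r$ with $r\ge0$, then $\mathcal R_n(b)\ge c\,n^{-s/(2s+2r+8)}$.
\end{itemize}
\end{theorem}

\begin{remark}[Smooth drifts]
If $b_1=0$, part (b) holds for every $r$, so $n^\epsilon\mathcal R_n(b)\to\infty$ for all $\epsilon>0$. This covers $b=0$ and the drift $\sin x$ of \cite{YLGWD}. In particular, the gain in (a) does not come from the bound on the jumps alone.
\end{remark}
\begin{remark}[The best drifts]
With $r=0$, part (b) shows that no drift satisfying \ref{H1} beats $n^{-s/(2s+8)}$. Section \ref{sec:ex} gives, for every $\epsilon>0$, a continuous compactly supported drift with rate $n^{-s/(2s+8+\epsilon)}$. Hence $s/(2s+8)$ is the supremum of the attainable exponents.
\end{remark}

\subsection{Error decomposition and proof of the stability theorem}
Let $u_t=p_t-\tilde p_t$. Subtracting the two equations \eqref{eq:duh} gives the exact identity
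\begin{equation}\label{eq:diff}
\partial_t\hat u_t=-\tilde\Psi\hat u_t+\hat\mu\,\hat p_t+i\zeta\,\widehat{bu_t},\qquad u_0=0 .
\end{equation}
We split $u_t$ into a direct response $v_t$ and a correction due to the drift:
\begin{equation}\label{eq:split}
\hat u_t=\underbrace{\hat\mu\,\Theta_t}_{\hat v_t}+\,i\zeta\int_0^te^{-\sigma\tilde\Psi}\,\widehat{bu_{t-\sigma}}\,d\sigma,
\qquad \Theta_t=\int_0^te^{-\sigma\tilde\Psi}\hat p_{t-\sigma}\,d\sigma .
\end{equation}
The first lemma shows that the correction is smoother than the direct response. The second reads the high frequencies of $\mu$ from the direct response. The third uses exponential moments, where the Gaussian initial law outweighs the drift.

\begin{lemma}[Forward error]\label{lem:fwd}
We have $\|u_T-v_T\|_{1/2}\le C\sup_{t\le T}\|u_t\|_0$ and
\begin{equation}\label{eq:fwd}
\sup_{t\le T}\|e^{\theta x}u_t\|_0^2\le M_\theta\int|\hat\mu(\xi-i\theta)|^2P_\theta(\xi)^2\jp\xi^{-4}\,d\xi .
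\end{equation}
Under \ref{H2}, the right-hand side is at most $M_\theta\|\mu\|_{-m}^2$.
\end{lemma}

\begin{lemma}[High frequencies]\label{lem:high}
Under \ref{H2} there is $\Xi>0$, independent of $\nu$ and $\tilde\nu$, such that
\[
\|\mu\|_{-m}^2\le C\|u_T\|_0^2+C\int_{-\Xi}^{\Xi}|\hat\mu(\xi)|^2\,d\xi .
\]
\end{lemma}

\begin{lemma}[Exponential moments]\label{lem:low}
Under \ref{H2} and \ref{H3}, for every $\theta\ge1$ there is $C_\theta$, independent of $\nu$ and $\tilde\nu$, such that
\[
|\hat\mu(-i\theta)|\le e^{C\theta-\theta^2/2}\|\mu\|_{-m}+C_\theta\|u_T\|_0^{1/2}\|\mu\|_{-m}^{1/2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
The upper bound is Lemma \ref{lem:fwd} with $\theta=0$. If the lower bound fails, there are pairs in $\mathcal V$ with $\mu_k\ne0$ and $\|u_{k,T}\|_0/\|\mu_k\|_{-m}\to0$. Put $F_k=\hat\mu_k/\|\mu_k\|_{-m}$. Testing $\mu_k$ against a smooth cutoff of $e^{i\zeta x}$ gives
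\begin{equation}\label{eq:PW}
|F_k(\zeta)|\le C\jp\zeta^{m+1}e^{(R+1)|\operatorname{Im}\zeta|}.
\end{equation}
By Montel's theorem, a subsequence converges locally uniformly to an entire function $F$ satisfying \eqref{eq:PW}. Lemma \ref{lem:high} gives $\int_{-\Xi}^\Xi|F|^2\ge c$. Lemma \ref{lem:low} gives $|F(-i\theta)|\le e^{C\theta-\theta^2/2}$ for all $\theta\ge1$.

For $\lambda>0$, consider $e^{\lambda z}(1+z)^{-m-1}F(-iz)$ on $\operatorname{Re}z\ge0$. It has exponential type and is bounded on the positive real axis. On the imaginary axis it is bounded by a constant independent of $\lambda$. The Phragm\'en--Lindel\"of principle, applied to the two quadrants and then to the half-plane, bounds it everywhere by that constant. Letting $\lambda\to\infty$ gives $F=0$, a contradiction.
\end{proof}

\subsection{Proof of the minimax theorem}
We need two more lemmas, one for each direction.
\begin{lemma}[Entropy and interpolation]\label{lem:ent}
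For $0<\epsilon\le1$, the class $\mathcal F_s$ contains an $\epsilon$-net for the distance $\|\mu_{\phi-\tilde\phi}\|_{-m}$ with at most $\exp(C\epsilon^{-1/(s+m)})$ elements. For $0<h\le1$,
\[
\|\psi\|_{L^2(0,R)}\le Ch^{-m}\|\mu_\psi\|_{-m}+Ch^s\|\psi\|_{H^s(0,R)} .
\]
\end{lemma}

\begin{lemma}[Tails]\label{lem:tail}
If $\phi\in\mathcal F_s$ is bounded below by a fixed positive constant, then
\[
p_T(x)\ge\exp\Bigl(-\frac4{3R}\,\ell\log\ell-C\ell\Bigr)\qquad\text{for }|x|\le\ell,\quad \ell=1,2,\dots
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
\emph{Step 1: the upper bound.} Let $h=n^{-1/(2s+2m+1)}$ and $\epsilon=h^{s+m}$. Lemma \ref{lem:ent} gives an $\epsilon$-net $\mathcal N$ with $\log|\mathcal N|\le Ch^{-1}=Cn\epsilon^2$. Let $\mathbb P_n$ be the empirical measure and $\mathbb P$ the law of $X_T$. Choose
\[
\phi_n\in\operatorname*{arg\,min}_{\tilde\phi\in\mathcal N}\ \bigl(\|\tilde p_T\|_0^2-2\,\mathbb P_n\tilde p_T\bigr).
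\]
Let $p^\circ$ be the snapshot for $\phi_n$, and $p^*$ the snapshot for the net point nearest to $\phi$. By Theorem \ref{thm:stab}, $\|p^*-p_T\|_0\le C\epsilon$. By minimality,
\[
\|p^\circ-p_T\|_0^2\le\|p^*-p_T\|_0^2+2(\mathbb P_n-\mathbb P)(p^\circ-p^*).
\]
All snapshots are uniformly bounded, so $\tilde p_T-p^*$ is bounded and has $\mathbb P$-variance at most $C\|\tilde p_T-p^*\|_0^2$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-z}$ the last term is at most
\[
C\|p^\circ-p^*\|_0\sqrt{\frac{z+\log|\mathcal N|}{n}}+C\,\frac{z+\log|\mathcal N|}{n}.
\]
On this event $\|p^\circ-p_T\|_0^2\le C(\epsilon^2+z/n)$. Hence $\E\|p^\circ-p_T\|_0^2\le C\epsilon^2$. The lower inequality in Theorem \ref{thm:stab} and Lemma \ref{lem:ent} now give
\[
\E\|\phi_n-\phi\|_{L^2(0,R)}^2\le C(h^{-2m}\epsilon^2+h^{2s})\le Ch^{2s}.
\]
This is the claimed rate, since $2m+1=2\gamma+7$.

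\emph{Step 2: a family of alternatives.} We prove both lower bounds together, putting $r=\gamma-1/2$ in case (a). Take $\varphi\in C_c^\infty(0,R)$ equal to one on $[R/4,3R/4]$. Let $\omega=4\pi/R$ and
\[
\psi_j(y)=j^{-1}\bigl(\varphi(y)\sin j\omega y\bigr)' .
\]
These functions are uniformly bounded and have integral zero. On $[R/4,3R/4]$ they equal the orthogonal functions $\omega\cos j\omega y$. We have $\mu_{\psi_j}=\psi_j(|\cdot|)$, and integration by parts gives, for every fixed $d$,
\begin{equation}\label{eq:packet}
|\hat\mu_{\psi_j}(\xi-i\theta)|\le M_\theta\jp{|\xi|-j\omega}^{-d}.
\end{equation}
Let $c_0>0$ be the constant with $\|c_0\|_{H^s(0,R)}=D/2$. For signs $\tau=(\tau_j)_{J<j\le2J}$, put
\[
\phi_\tau=c_0+\eta\sum_{J<j\le2J}\tau_j\psi_j,\qquad \eta=c_1J^{-s-1/2}.
\]
The sum has supremum at most $CJ$. By \eqref{eq:packet} with $\theta=0$, the Fourier transform of its even extension is bounded and decays rapidly away from $J\omega\le|\xi|\le2J\omega$. Its $H^s$ norm is therefore at most $CJ^{s+1/2}$. Since $s\ge1/2$, a small fixed $c_1$ ensures $\phi_\tau\in\mathcal F_s$ and $\phi_\tau\ge c_0/2$.

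\emph{Step 3: the information bound.} Fix $\tau$. Let $p_T$ be its snapshot, and $p_T-u^j$ the snapshot after flipping $\tau_j$. By \eqref{eq:fwd} and \eqref{eq:packet},
\begin{equation}\label{eq:sum}
\sum_j\|e^{\theta x}u^j\|_0^2\le M_\theta\eta^2\sum_j\int\frac{P_\theta(\xi)^2\jp\xi^{-4}}{\jp{|\xi|-j\omega}^{2d}}\,d\xi
\le M_\theta\,\eta^2J^{-2r-6}.
\end{equation}
For the last inequality, take $d$ large and use $J\le C\jp\xi\jp{|\xi|-j\omega}$. In case (a), Lemma \ref{lem:transfer} then bounds each of the $J$ integrals by $M_\theta J^{-2\gamma-6}$. In case (b), we get $\sum_j\jp{|\xi|-j\omega}^{-2d}\le C(\jp\xi/J)^{2r+6}$ and apply \eqref{eq:reg}.

On the shell $\ell-1\le|x|\le\ell$, use \eqref{eq:sum} with $\theta=\pm R^{-1}\log\ell$. For these values $M_\theta=e^{C\ell}$. Together with Lemma \ref{lem:tail}, this gives
\begin{equation}\label{eq:chi}
\sum_j\int\frac{(u^j)^2}{p_T}\le\eta^2J^{-2r-6}\sum_{\ell\ge1}\exp\Bigl(\Bigl(\frac43-2\Bigr)\frac{\ell\log\ell}R+C\ell\Bigr)\le C\eta^2J^{-2r-6}.
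\end{equation}

\emph{Step 4: conclusion.} Let $V$ be the total variation distance between the $n$-sample laws at $\tau$ and at its $j$-th neighbour, averaged over $\tau$ and $j$. Relative entropy is additive and is bounded by the $\chi^2$ divergence. Pinsker's inequality, Jensen's inequality and \eqref{eq:chi} therefore give
\[
V^2\le Cn\eta^2J^{-2r-7}\le CnJ^{-2s-2r-8}.
\]
Choose $J\asymp n^{1/(2s+2r+8)}$ with $V\le1/2$. We finish with Assouad's argument \cite{Ts}. By Bessel's inequality on $[R/4,3R/4]$, any estimator yields guesses of the signs such that its squared loss is at least $c\eta^2$ times the number of wrong guesses. For uniformly distributed $\tau$, that number has mean at least $J(1-V)/2$. Thus $\mathcal R_n(b)^2\ge c\eta^2J\ge cJ^{-2s}$.
\end{proof}

\section{Spectral decay and the adaptive RKHS}\label{sec:rkhs}
We now return to the regression of \cite{YLGWD}, with spatial integrals taken over the whole line. Fix $\nu\in\mathcal V$ and times $0<t_1<\dots<t_N\le T$. As in that paper, we work on $I=(\delta,R)$ with $\delta>0$. The exploration measure has density
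\[
\rho(y)=\frac1{ZN}\sum_{i=1}^N\int|Q[p_{t_i}](x,y)|\,dx,
\]
where $Z$ is a normalizing constant. It is continuous, because translations are continuous in $L^1$. It is positive on $[\delta,R]$, because $(\cos\xi y-1)\hat p_{t_i}(\xi)$ does not vanish identically. The normal operator on $L^2_\rho(I)$ and the adaptive RKHS are given by
\begin{equation}\label{eq:normal}
\langle\LG\psi,\psi\rangle_{L^2_\rho}=\frac1N\sum_{i=1}^N\|\mu_\psi*p_{t_i}\|_0^2,\qquad H_{\overline G}=\LG^{1/2}(L^2_\rho),
\end{equation}
where $\psi$ is extended by zero. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\LG$.

\begin{theorem}[Spectrum and RKHS]\label{thm:spec}
Assume \ref{H1}.
\begin{itemize}
\item[(a)] Under \ref{H2}, the operator $\LG$ is injective, $\lambda_j\asymp j^{-2(\gamma+1)}$, and
\[
H_{\overline G}=\{\psi:\rho\psi\in H^{\gamma+1}(I)\},\qquad \|\psi\|_{H_{\overline G}}\asymp\|\rho\psi\|_{H^{\gamma+1}(I)} .
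\]
\item[(b)] If $b_1\in H^r$ with $r\ge0$, then $\lambda_j=o(j^{-2r-3})$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Put $\varsigma=\gamma+1$. Inserting \eqref{eq:freeze} into \eqref{eq:duh} gives
\[
\hat p_{t_i}(\xi)=\frac{i\xi\,\hat w_{t_i}(\xi)}{\Psi(\xi)}+O(|\xi|^{-\varsigma-1/4}),\qquad|\xi|\ge1 .
\]
Thus $|\hat p_{t_i}|\le C\jp\xi^{-\varsigma}$ everywhere, and $|\hat p_{t_i}|\ge c\jp\xi^{-\varsigma}$ on $E_{t_i}$ minus a bounded interval. The latter set is still thick. By Lemma \ref{lem:LS}, the quadratic form in \eqref{eq:normal} is comparable to $\|\mu_\psi\|_{-\varsigma}^2$.

Now $\mu_\psi=\psi+\psi(-\,\cdot)-2(\int\psi)\delta_0$. Multiplying by a fixed smooth cutoff recovers $\psi$. Conversely, $|\int\psi|\le C\|\psi\|_{-\varsigma}$ and $\delta_0\in H^{-\varsigma}$. Hence $\|\mu_\psi\|_{-\varsigma}\asymp\|\psi\|_{-\varsigma}$, which is equivalent to the norm of $\psi$ in the dual of $H^\varsigma(I)$. In terms of the operator $\iota:H^\varsigma(I)\to L^2_\rho$, $\iota f=f/\rho$, we have shown
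\[
\|\LG^{1/2}\psi\|_{L^2_\rho}\asymp\|\iota^*\psi\|_{H^\varsigma(I)} .
\]
Injectivity follows, and the min--max principle with (S2) gives the eigenvalues. By Douglas' lemma \cite{Do}, operators whose adjoints satisfy such a two-sided bound have the same range, with equivalent range norms. This identifies $H_{\overline G}$.

(b) By \eqref{eq:reg}, $p=p_{t_i}$ lies in $H^{r+1}$. For $\chi\in C_c^\infty$, Plancherel's theorem in $x$ gives
\[
\int\|\chi(\cdot)\,p(x\pm\cdot)\|_{r+1}^2\,dx= C\iint\jp\xi^{2r+2}|\hat\chi(\xi-\xi')|^2|\hat p(\xi')|^2\,d\xi\,d\xi'<\infty .
\]
So $g\mapsto\int Q[p](x,\cdot)g(x)\,dx$ is Hilbert--Schmidt from $L^2(\R)$ to $H^{r+1}(I)$. Combine these $N$ maps into one operator on $L^2(\R)^N$. Its singular values are $o(j^{-1/2})$. By (S2), after composing with $f\mapsto f/\rho$ from $H^{r+1}(I)$ to $L^2_\rho$ they are $o(j^{-r-3/2})$. The composition is the adjoint of $\psi\mapsto(\mu_\psi*p_{t_i})_i$, whose squared singular values are $N\lambda_j$.
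\end{proof}

\begin{remark}[The spectral decay hypothesis]
By Theorem \ref{thm:spec} and the examples below, the two-sided law $\lambda_j\asymp j^{-2\varsigma}$ occurs for some drift satisfying \ref{H1} if and only if $\varsigma>3/2$. It never occurs for a smooth one. We have not assumed that $\rho$ is constant.
\end{remark}

\section{Examples of drifts}\label{sec:ex}
\paragraph{Piecewise smooth drifts.}
Suppose that $b_1$ is smooth up to the endpoints on each of finitely many intervals. Let $k\ge0$ be the lowest order of a derivative that jumps, with jumps $a_l$ at the points $x_l$. Integration by parts gives
\[
\hat b_1(\xi)=(i/\xi)^{k+1}\sum_la_le^{i\xi x_l}+O(|\xi|^{-k-2}).
\]
The mean square of the sum over an interval tends to $\sum_la_l^2>0$ as the length grows, uniformly in the position of the interval. Hence \ref{H2} holds with $\gamma=k+1$. Consequently, a piecewise smooth drift satisfying \ref{H1} and \ref{H3} admits a polynomial rate exactly when it is not $C^\infty$.

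\paragraph{Every index occurs.}
The Rudin--Shapiro signs $r_j=\pm1$ satisfy $|\sum_{j\le J}r_je^{ijx}|\le C\sqrt J$ for all $x$ and $J$ \cite{Ru}. Take $\chi\in C_c^\infty$ with $\sum_{l\in\mathbb Z}\chi(x+2\pi l)=1$, and for $\gamma>1/2$ put
\[
b(x)=\chi(x)\sum_{j\ge1}r_j\,j^{-\gamma}\cos jx .
\]
The series converges uniformly by Abel summation. The rapid decay of $\hat\chi$ gives $|\hat b(\xi)|\le C\jp\xi^{-\gamma}$, and $\hat b(\pm j)=\pi r_jj^{-\gamma}$. Thus $b$ is continuous and satisfies \ref{H1}--\ref{H3} with index $\gamma$.

\begin{table}[h]
\centering
\caption{Consequences of Theorems \ref{thm:rate} and \ref{thm:spec}.}
\begin{tabular}{lcc}
\toprule
Drift & Eigenvalues $\lambda_j$ & Risk $\mathcal R_n(b)$\\
\midrule
$0$ or $\sin x$ & faster than every power & slower than every power\\
$-\max(-1,\min(x,1))$ & $j^{-6}$ & $n^{-s/(2s+11)}$\\
$-\beta\operatorname{sgn}x$, $\beta\neq0$ & $j^{-4}$ & $n^{-s/(2s+9)}$\\
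Rudin--Shapiro, $\gamma=(1+\epsilon)/2$ & $j^{-3-\epsilon}$ & $n^{-s/(2s+8+\epsilon)}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Roughness alone is not enough.}
Consider the Banach space of continuous drifts supported in $[-A,A]$. By Girsanov's theorem, the relative entropy between the $n$-sample laws for drifts $b$ and $\bar b$ is at most $nT\|b-\bar b\|_\infty^2/2$. Projecting estimators onto the closed convex set $\mathcal F_s$ makes the loss bounded, so $\mathcal R_n$ is continuous in $b$. For each integer $l\ge1$, the set
\[
\{b:\mathcal R_n(b)>n^{-1/l}\text{ for some }n\ge l\}
\]
is therefore open. It contains the smooth drifts, so it is dense. By Baire's theorem, a generic continuous drift admits no polynomial rate, although it is nowhere differentiable in $(-A,A)$. Some lower bound across frequencies, as in \ref{H2}, is needed.

\section{Conclusion}\label{sec:concl}
A known drift can decide how well the jumps of a diffusion can be learned. Its singularities persist in every snapshot, and their index fixes the stability order, the minimax rate and the adaptive RKHS. When the force field can be designed, adding an arbitrarily small step to a constant force makes the rate polynomial.

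The results have limits. The lower constant in Theorem \ref{thm:stab} comes from a compactness argument and is not explicit. The estimator searches a net and is not meant as a practical algorithm. We do not know whether \ref{H3} can be removed, although Lemma \ref{lem:high} shows that only low frequencies are at issue. Unbounded drifts and higher dimensions are not treated.

\appendix
\section{Appendix: technical results and proofs}\label{app}
\subsection{Proofs of the lemmas on snapshots}
Fix $\theta\in\R$. Let $S_t$ be the Fourier multiplier $e^{-t\Psi(\xi-i\theta)}$, and let $\mathcal Bf=(\theta-\partial_x)(bf)$. By \eqref{eq:symbol}, for $0<t\le T$ the operator $S_t$ gains $d\ge0$ Sobolev derivatives with norm at most $Ce^{t\kappa(\theta)}t^{-d/2}$. Hence
\begin{equation}\label{eq:kernel}
\|S_t\mathcal B\|\le C\jp\theta e^{t\kappa(\theta)}t^{-\alpha}
\end{equation}
holds on $L^2$ with $\alpha=1/2$. It also holds on $H^a$ with $a$ and $\alpha$ as in Lemma \ref{lem:reg}, because $\mathcal B$ maps $H^a$ to $H^{r-1}$ by (S1). In either space we have the following principle.

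\medskip\noindent
(V) \emph{If $\|g_t\|\le Kt^{-\alpha'}$ with $0\le\alpha'<1$, then $z_t=g_t+\int_0^tS_\sigma\mathcal Bz_{t-\sigma}\,d\sigma$ has a unique solution that is integrable on $(0,T)$, and $\|z_t\|\le M_\theta Kt^{-\alpha'}$.}

\medskip\noindent
Indeed, by \eqref{eq:kernel} and the beta integral, the $j$-th term of the Neumann series is at most
\[
Kt^{-\alpha'}e^{T\kappa(\theta)}\,\frac{\Gamma(1-\alpha')\,(C\jp\theta)^j}{\Gamma(1-\alpha'+j(1-\alpha))}.
\]
The fractions sum to at most $\exp(C\jp\theta^{1/(1-\alpha)})$, and $e^{T\kappa(\theta)}\le M_\theta$. The same computation shows that the powers of the integral operator tend to zero in norm on $L^1(0,T)$, which gives uniqueness.

\begin{proof}[Proof of Lemma \ref{lem:reg}]
At first $q_t$ is only a finite measure. Its mass bounds $|\widehat{bq_t}|$ up to a constant, so \eqref{eq:duh} gives $|\hat q_t(\xi)|\le M_\theta\jp\xi^{-1}$. Thus $q_t$ is bounded in $L^2$ and solves
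\begin{equation}\label{eq:mild}
q_t=S_tq_0+\int_0^tS_\sigma\mathcal Bq_{t-\sigma}\,d\sigma .
\end{equation}
Here $q_0=e^{\theta^2/2}p_0(\cdot-\theta)$. Define $f$ by $\hat f=-\Psi(\cdot-i\theta)\hat q_0+\widehat{\mathcal Bq_0}$. Since $|\Psi(\zeta)|\le C|\zeta|^2e^{R|\operatorname{Im}\zeta|}$, we have $\|f\|_{r-1}\le M_\theta$, and so $\|S_tf\|_a\le M_\theta t^{-\alpha}$. Let $z$ be the solution in $H^a$ given by (V) with $g_t=S_tf$. Integrating its equation in time shows that $q_0+\int_0^tz_\sigma\,d\sigma$ solves \eqref{eq:mild}. By uniqueness in $L^2$ it equals $q_t$. This proves the first two bounds in \eqref{eq:reg}.

The function $W=|\widehat{bq_0}|+\int_0^T|\widehat{bz_t}|\,dt$ dominates each $|\widehat{bq_t}|$. By (S1) and Minkowski's inequality, $\int\jp\xi^{2r}W^2\le M_\theta$. Equation \eqref{eq:duh} gives $P_\theta\le M_\theta(|\hat q_0|+\jp\xi^{-1}W)$, and the third bound follows.

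Finally, condition on the path of $L$. Then $Y=X-L$ solves $dY_t=b(Y_t+L_t)\,dt+dB_t$. Apply (S3), and integrate over $X_0$ and $L$. This gives the first inequality in \eqref{eq:pos}. The second is Jensen's inequality, since $\E L_t=0$ and $\E L_t^2\le T\Lambda$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:transfer}]
Under \ref{H2}, $b_1\in H^r$ for all $r<\gamma-1/2$, so Lemma \ref{lem:reg} applies with $a=\gamma+1/4$.

\emph{Step 1: a product estimate.} Suppose that $|\hat w|\le C\jp\xi^{-\gamma}$ and $f\in H^a$. Since $2\gamma>1$, we have $\jp\cdot^{-2\gamma}*\jp\cdot^{-2\gamma}\le C\jp\cdot^{-2\gamma}$. The Cauchy--Schwarz inequality then gives, for $K\ge0$,
\begin{equation}\label{eq:prod}
\int_{|\xi'|\ge K}|\hat w(\xi-\xi')|\,|\hat f(\xi')|\,d\xi'\le C\jp K^{-1/4}\jp\xi^{-\gamma}\|f\|_a .
\end{equation}
Taking $K=0$ gives $|\widehat{b_1f}|\le C\jp\xi^{-\gamma}\|f\|_a$.

\emph{Step 2: upper bounds.} For $f,g\in H^a$ we have $\jp\xi^a|\widehat{fg}(\xi)|\le C\|f\|_a\|g\|_a$, by Cauchy--Schwarz and $\jp\xi\le\sqrt2\jp{\xi'}\jp{\xi-\xi'}$. Apply this to $b_0/\cosh x$ and $q_t\cosh x$, using \eqref{eq:reg} at $\theta\pm1$. It gives
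\[
|\widehat{b_0q_t}(\xi)|\le M_\theta\jp\xi^{-\gamma-1/4}.
\]
With Step 1 we obtain $|\widehat{bq_t}|\le M_\theta\jp\xi^{-\gamma}$, and \eqref{eq:duh} gives the bound on $P_\theta$. For fixed $t>0$,
\[
\|p_{t-\sigma}-p_t\|_a\le C\bigl(t^{1-\alpha}-(t-\sigma)^{1-\alpha}\bigr)\le C\sigma .
\]
Step 1 and the bound on $\widehat{b_0p_{t-\sigma}}$ now prove \eqref{eq:freeze}.

\emph{Step 3: thickness.} Take $\chi\in C_c^\infty$ equal to one on $[-A,A]$, and let $f=\chi/p_t$. By \eqref{eq:pos} and (S1), $\|f\|_a\le C$, and hence $\|\hat f\|_{L^1}\le C$. Since $b_1=w_tf$, estimate \eqref{eq:prod} gives
\[
|\hat b_1(\xi)|\le C\sup_{|\xi'|\le K}|\hat w_t(\xi-\xi')|+C\jp K^{-1/4}\jp\xi^{-\gamma}.
\]
Evaluate this at the points supplied by \ref{H2}, and fix $K$ large enough to absorb the last term. Every interval of length $\ell+2K$ then contains a point where $|\hat w_t|\ge c\jp\xi^{-\gamma}$. Step 1, applied to $x\chi p_t$, gives $|\partial_\xi\hat w_t|\le C\jp\xi^{-\gamma}$. So the lower bound persists, with a smaller $c$, on an interval of fixed length around each such point.
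\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:LS}]
Take a nonzero $\chi\in C_c^\infty$ with $\hat\chi\ge0$, and define $g$ by $\hat g=\hat\chi*\jp\cdot^{-a}$. Then $g$ is supported in the support of $\chi$, and $\hat g\asymp\jp\xi^{-a}$. Apply (S4) to $\mu*g$.
\end{proof}

\subsection{Proofs of the three stability lemmas}
\begin{proof}[Proof of Lemma \ref{lem:fwd}]
By \eqref{eq:symbol}, $|\Theta_t(\xi-i\theta)|\le M_\theta\jp\xi^{-2}P_\theta(\xi)$. So $\|e^{\theta x}v_t\|_0^2$ is bounded by the right-hand side of \eqref{eq:fwd}. On the line $\zeta=\xi-i\theta$, equation \eqref{eq:split} is the equation in (V) for the measure $\tilde\nu$, with $z_t=e^{\theta x}u_t$ and $g_t=e^{\theta x}v_t$. Applying (V) in $L^2$ proves \eqref{eq:fwd}. At $\theta=0$, smoothing from $H^{-1}$ to $H^{1/2}$ gives
\[
\|u_T-v_T\|_{1/2}\le C\int_0^T\sigma^{-3/4}\|u_{T-\sigma}\|_0\,d\sigma .
\]
The last assertion follows from Lemma \ref{lem:transfer} and $\|e^{\theta x}\mu\|_{-m}\le M_\theta\|\mu\|_{-m}$. This inequality holds because $e^{\theta x}$ can be cut off outside a neighbourhood of $[-R,R]$.
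\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:high}]
Substitute \eqref{eq:duh} into the definition of $\Theta_T$. For real $|\xi|\ge1$,
\[
\Theta_T(\xi)=O(e^{-\xi^2/2})+i\xi\iint_{\substack{\sigma_1,\sigma_2\ge0\\ \sigma_1+\sigma_2\le T}}e^{-\sigma_1\tilde\Psi-\sigma_2\Psi}\;\widehat{bp_{T-\sigma_1-\sigma_2}}(\xi)\,d\sigma_1d\sigma_2 .
\]
Over the whole quadrant, the exponential has integral $(\Psi\tilde\Psi)^{-1}\asymp|\xi|^{-4}$. Its integral against $\sigma_1+\sigma_2$ is $O(|\xi|^{-6})$, and hence so is its integral over $\sigma_1+\sigma_2>T$. By \eqref{eq:freeze},
\[
\Theta_T(\xi)=\frac{i\xi\,\hat w_T(\xi)}{\Psi(\xi)\tilde\Psi(\xi)}+O(|\xi|^{-m-1/4}),
\]
uniformly in $\nu$ and $\tilde\nu$. Thus $|\Theta_T|\ge c\jp\xi^{-m}$ on $E_T\cap\{|\xi|\ge\Xi_0\}$ for some fixed $\Xi_0$. For $\Xi\ge\Xi_0$, Lemma \ref{lem:LS} with $E=E_T$ gives
\[
\|\mu\|_{-m}^2\le C\int_{|\xi|\le\Xi}|\hat\mu|^2+C\int_{|\xi|>\Xi}|\hat v_T|^2
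\le C\int_{|\xi|\le\Xi}|\hat\mu|^2+C\|u_T\|_0^2+\frac C\Xi\|u_T-v_T\|_{1/2}^2 ,
\]
with $C$ independent of $\Xi$. By Lemma \ref{lem:fwd}, the last term is at most $C\Xi^{-1}\|\mu\|_{-m}^2$. It is absorbed when $\Xi$ is large.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:low}]
Fix $\theta\ge1$, and write $\kappa=\kappa(\theta)$ and $\tilde\kappa=\tilde\kappa(\theta)$. The claim is symmetric in the two measures, so we may assume $\hat\mu(-i\theta)=\kappa-\tilde\kappa\ge0$. Put $U(t)=\int e^{\theta x}u_t\,dx$ and $\lambda=\tilde\kappa+\theta b_+$. Equation \eqref{eq:diff} at $\zeta=-i\theta$, together with \ref{H3}, reads
\[
U'=\lambda U+(\kappa-\tilde\kappa)\,\E e^{\theta X_t}+\theta\int_{-\infty}^Ae^{\theta x}(b-b_+)u_t\,dx .
\]
By Cauchy--Schwarz and Lemma \ref{lem:fwd}, the last term is at most $e^{C\theta}\|\mu\|_{-m}$ in modulus. Since $X_t\ge X_0+B_t+L_t-T\|b\|_\infty$ and $\kappa\ge\tilde\kappa\ge0$, we also have
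\[
e^{-\lambda t}\,\E e^{\theta X_t}\ge e^{\theta^2/2-C\theta},\qquad e^{-\lambda t}\le e^{C\theta}.
\]
Multiplying the differential equation by $e^{-\lambda t}$ and integrating over $[0,T]$ gives
\[
\kappa-\tilde\kappa\le e^{C\theta-\theta^2/2}\bigl(|U(T)|+\|\mu\|_{-m}\bigr).
\]
Finally, H\"older's inequality and Lemma \ref{lem:fwd} at $2\theta\pm1$ give
\[
|U(T)|\le\|u_T\|_0^{1/2}\,\|e^{2\theta x}u_T\cosh x\|_0^{1/2}\,\|(\cosh x)^{-1/2}\|_0\le C_\theta\|u_T\|_0^{1/2}\|\mu\|_{-m}^{1/2}.\qedhere
\]
\end{proof}

\subsection{Proofs of the statistical lemmas}
\begin{proof}[Proof of Lemma \ref{lem:ent}]
The map $f\mapsto Q[f](0,\cdot)$ is bounded from $H^m(\R)$ to $H^m(0,R)$. By \eqref{eq:mu}, $\|\mu_\psi\|_{-m}\le C\|\psi\|_{H^m(0,R)^*}$. Entropy numbers are submultiplicative. By (S2), those of
\[
H^s(0,R)\to L^2(0,R)\to H^m(0,R)^*
\]
are therefore $O(j^{-s-m})$. This gives the net; its centres can be moved into $\mathcal F_s$ at the cost of doubling the radius.

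For the inequality, divide $(0,R)$ into equal cells of length comparable to $h$. Let $g$ be the $L^2$ projection of $\psi$ onto piecewise polynomials of degree $\lceil s\rceil$, so that $\|\psi-g\|_{L^2}\le Ch^s\|\psi\|_{H^s(0,R)}$. On each cell multiply $g$ by a rescaled copy of a fixed nonzero, nonnegative smooth bump, and call the result $f\in C_c^\infty(0,R)$. Scaling and equivalence of norms on polynomials give
\[
\|g\|_{L^2}^2\le C\int gf,\qquad\|f\|_0\le C\|g\|_{L^2},\qquad\|f\|_m\le Ch^{-m}\|g\|_{L^2},
\]
the last by interpolation between integer orders. Since $\int gf=\langle\mu_\psi,f\rangle+\int(g-\psi)f$, we get $\|g\|_{L^2}\le Ch^{-m}\|\mu_\psi\|_{-m}+C\|\psi-g\|_{L^2}$. The claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
Let $k=\lceil4\ell/(3R)\rceil$, so that $|x/k|\le3R/4$. Consider the event that $L$ has exactly $k$ jumps in $[0,T]$ and that, for each $i\le k$, the sum of the first $i$ jumps is within $R/8$ of $ix/k$. Given the earlier jumps, each jump is required to fall in an interval of length $R/4$ contained in $[-R,R]$. Such an interval has $\nu$-measure at least $c$, and $\nu(\R)\le C$. The event therefore has probability at least $e^{-CT}(cT)^k/k!$. On it, $|L_T-x|\le R/8$. The claim follows from \eqref{eq:pos} and $k!\le k^k$.
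\end{proof}

\end{document}
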